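# A theory of reversals for concept sets: when the ranking of concept bottleneck models settles

Claude

*Autonomous unpublished manuscript*

## Abstract

Which of two concept sets predicts better depends on the number of training examples. Ruiz Luyten and van der Schaar define concept sets through thresholds on this number, which raises the question of whether the ranking ever stops changing. We answer it for the minimum-norm least-squares probe. For bounded concepts, such as membership functions, the ranking always settles. The risk gap is eventually zero or asymptotic to $an^b\rho^n$, with no assumption on the distribution of the concepts. For unbounded concepts, such as directions in an embedding space, the ranking can reverse forever, and we determine exactly how often. Under standard moment and nondegeneracy conditions, the sample sizes at which it reverses satisfy $\sum n^{-1/2}<\infty$. Every pattern satisfying this condition occurs, from $n=4$ on, for two Gaussian concepts on a noiseless linear task. We also give a finite-sample inequality in which the gap at one sample size limits all later reversals.

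## 1 Introduction

A concept bottleneck model (CBM) [2] maps an input to a list of concept values and trains a probe, usually linear, on that list. Choosing the concepts means comparing learning curves. Ruiz Luyten and van der Schaar [1] build this comparison into their definition of a concept set. A new concept must lower the expected risk at every sample size $n\ge N_0$ (*expressiveness*), and the enlarged set must beat the raw input at every $n\le N_1$ (*model-aware inductive bias*).

Thresholds describe a comparison well only if its outcome eventually stops changing. A concept that helped at even sample sizes and hurt at odd ones could be called neither useful nor useless. Periodic behavior does occur for simple learners: under the absolute loss, empirical risk minimization has learning curves that rise and fall forever [6, 7].

We ask three questions about the least-squares probe.

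1. **Must the ranking of two concept sets settle?** For concepts with values in $[0,1]$ it must, on every task with square-integrable labels.
2. **How often can it reverse for unbounded concepts?** For regular concept sets, the exact condition on the reversals is $\sum n^{-1/2}<\infty$. The ranking can reverse at every cube, but not at every square.
3. **Does the gap at one sample size constrain later reversals?** It does, through a bound that is linear in the number of concepts and logarithmic in the gap.

Section 3 defines reversals, Section 4 states the results, and Section 5 applies them to concept selection. The proofs are in Appendix A.

**Contributions.**

1. **A distribution-free settling theorem.** Theorem 1 covers discrete, collinear and nearly singular concepts, as well as curves that agree to every order in $1/n$.
2. **A sharp square-root law.** Theorem 2 gives a necessary condition in every dimension and a matching construction.
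3. **A finite-sample bound.** Theorem 3 limits reversals with explicit constants.

## 2 Related Work

**Risk formulas.** The risk of least squares on a subset of Gaussian features is known exactly in the Gaussian linear model [3, 4]. For general designs, Mourtada [5] gives sharp bounds under small-ball conditions. Bounds and expansions rank two feature sets only when some computed term differs. We do not use the formula in [1, Theorem 1]. Its derivation relies on $(CX)^\dagger=X^\dagger C^\dagger$, which fails for $C=(1,0)$ and $X=(1,1)^\top$.

**Irregular learning curves.** Crossings are common in practice [8]. Loog, Viering and Mey [6] show that least squares can get worse at arbitrarily late sample sizes, with a distribution chosen for each size. Chen et al. [9] prescribe ascents and descents as features are added at a fixed sample size. Cover and Van Campenhout [10] prescribe the ordering of feature subsets by Bayes risk. We fix one task and consider all sample sizes at once.

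**Analytic methods.** Closest in technique, Sellke and Yin [11] write the learning curves of Gaussian and Gamma maximum likelihood as explicit Laplace transforms. Wang and Xu [12] continue the population ridge bias analytically in the penalty. We also borrow several classical ideas:

- computing negative moments by Laplace transforms [13];
- studying Laplace integrals through level sets and the Morse lemma [14];
- Ehrenpreis cutoffs [15];
- the Blaschke-product proof of Müntz's theorem [16].

Conditions related to our square-root sum arise for lacunary Dirichlet series [17].

**What was missing.** To our knowledge, earlier work neither proves that least-squares rankings settle for arbitrary bounded features nor characterizes their infinite reversal patterns.

## 3 What is a reversal?

A task is the law of a pair $(X,Y)$ with $Y$ real and $\mathbb EY^2<\infty$. We call any finite list $\mathcal C=\{c_1,\dots,c_m\}$ of measurable real functions a concept set, and write $x=(c_1(X),\dots,c_m(X))$. The raw coordinates form one such list, and an intercept is a constant concept.

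From $n$ independent examples, the linear probe computes

$$\hat\omega=\Big(\sum_{i\le n}x_ix_i^\top\Big)^{\dagger}\sum_{i\le n}x_iy_i .$$

With $L(\omega)=\mathbb E(Y-\omega^\top x)^2$, its risk is $\mathcal R_n(\mathcal C)=\mathbb E L(\hat\omega)\in[0,\infty]$.

**Definition 1 (Reversal).** The *winning set* of $\mathcal C$ against $\mathcal C'$ is $W=\{n\ge1:\mathcal R_n(\mathcal C)<\mathcal R_n(\mathcal C')\}$. For $A\subseteq\mathbb N$, let $\partial A$ be the set of $n$ such that exactly one of $n,n+1$ lies in $A$. The elements of $\partial W$ are the *reversals*. When both risks are finite, the *gap* is $\Delta_n=\mathcal R_n(\mathcal C)-\mathcal R_n(\mathcal C')$.

**A redundant concept.** Let $c_1$ indicate an event of probability $p$, let $c_2=1-c_1$, and let $Y=c_1+5c_2$. Adding $c_3=c_1+c_2$ matters only if all training examples have the same type. The prediction on the unseen type then moves from zero to half the observed label. The gap between $\{c_1,c_2,c_3\}$ and $\{c_1,c_2\}$ is therefore

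$$\Delta_n=\tfrac14\,p(1-p)\big[5(1-p)^{n-1}-19p^{n-1}\big].$$

For $p=0.49$, the new concept helps up to $n=34$ and hurts afterwards. No expansion in powers of $1/n$ detects either effect.

**Two kinds of concepts.** In [1], concepts appear both as membership functions into $[0,1]$ and as linear functionals on an embedding. The second kind may be unbounded, and for it we assume

$$\mathbb E\big[|x|^4+|x|^2Y^2\big]<\infty. \tag{M}$$

Bounded concepts always satisfy (M).

**Definition 2 (Regular concept set).** A concept set is *regular* if it satisfies (M), every proper linear subspace contains $x$ with probability zero, and its risk is finite for all large $n$.

## 4 Theoretical results

We begin with membership functions, for which regularity is not needed.

**Theorem 1.** *(a) Let $\mathcal C,\mathcal C'$ be sets of bounded concepts on any task. Each risk is either finite for all large $n$ or infinite for all large $n$. If both are eventually finite, then either $\Delta_n=0$ for all large $n$, or*

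$$\Delta_n\sim a\,n^{b}\rho^{\,n}\qquad\text{with } a\ne0,\quad b\in\mathbb Z,\quad 0<\rho\le1 .$$

*Here $\rho$ is the probability that one of the two concept vectors lies in some linear subspace. In all cases there are finitely many reversals.*

*(b) Every $A\subseteq\mathbb N$ with $\partial A$ finite is the winning set of one $[0,1]$-valued concept against another, on a task with bounded labels.*

Part (a) has most content when the two curves share a limit. This includes redundant concepts and the zero-misspecification regime recommended in [1]. The winner may then be decided by exponentially rare samples lying in or near a subspace, and infinitely many subspaces may compete. The theorem says that their combined effect cannot oscillate.

The proof also applies to $\mathcal R_{n+1}-\mathcal R_n$. Thus every least-squares learning curve with bounded features is eventually monotone, in contrast with the absolute loss.

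For unbounded concepts the answer changes.

**Theorem 2.** *(a) If $\mathcal C$ and $\mathcal C'$ are regular, then*

$$\sum_{n\in\partial W}n^{-1/2}<\infty .$$

*(b) Let $A\subseteq\mathbb N$ satisfy $\sum_{n\in\partial A}n^{-1/2}<\infty$. There is a centered input $X\in\mathbb R^3$ with identity covariance, whose coordinates $X_1,X_2$ are independent standard Gaussians, with the following property. For $Y=X_1+X_2+X_3$, the sets $\mathcal C=\{X_1\}$ and $\mathcal C'=\{X_2\}$ are regular, and for all $n\ge4$,*

$$\Delta_n<0\ \text{ if } n\in A,\qquad \Delta_n>0\ \text{ if } n\notin A .$$

A regular pair therefore has $o(\sqrt N)$ reversals up to $N$, and $\sqrt N/\log^2N$ is an attainable order. The two concept sets in (b) have the same size, distribution and misspecification, yet neither need eventually be the better one.

### 4.1 Reversals at finite sample sizes

The last result is not asymptotic and allows degenerate distributions.

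**Theorem 3.** *Let $\mathcal C,\mathcal C'$ satisfy (M) and have at most $m\ge1$ concepts each. Suppose both risks are at most $\bar R<\infty$ on $[N,2N]$, for an integer $N\ge2m$. For every $n_*\ge4N$ with $\Delta_{n_*}\ne0$,*

$$\sum_{n\in\partial W,\ n\ge n_*}\frac{n_*}{n}\ \le\ 4m\log\frac{4en_*}{N}+2\log\frac{2\bar R}{|\Delta_{n_*}|}.$$

For example, if $|\Delta_{4N}|\ge\gamma\bar R$, then $[4N,8N]$ contains at most $31m+4\log(2/\gamma)$ reversals. No condition number enters. The theorem also shows that (M) and eventually finite risks already force $\sum_{n\in\partial W}1/n<\infty$, which excludes periodic reversals.

## 5 Consequences for concept set generation

**Expressiveness is decisive.** Add a membership function $c$ to a set of membership functions. By Theorem 1, $c$ eventually helps at every sample size, eventually hurts at every sample size, or eventually leaves the risk unchanged. For the linear probe, $c$ therefore satisfies the expressiveness condition of [1] as soon as it helps at infinitely many sample sizes.

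**Early rankings do not determine the final one.** A greedy procedure chooses among candidates by their risk at the available sample size. By Theorem 1(b), any finite history of rankings between two candidates is compatible with either final outcome. Theorem 3 shows that the size of the gap does carry information about later reversals.

**Normalization matters.** Cosine similarities are bounded and fall under Theorem 1. Raw inner products can behave as in Theorem 2(b), even when they are Gaussian.

## 6 Conclusion

The possible reversal sets of least-squares CBMs have exact descriptions in two settings. For bounded concepts they are the finite sets. For regular concepts they are, apart from the first three sample sizes, the sets with $\sum n^{-1/2}<\infty$. Appendix B lists the limits of these results.

## References

[1] M. Ruiz Luyten and M. van der Schaar. A theoretical design of concept sets: improving the predictability of concept bottleneck models. *NeurIPS*, 2024.

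[2] P. W. Koh et al. Concept bottleneck models. *ICML*, 2020.

[3] L. Breiman and D. Freedman. How many variables should be entered in a regression equation? *JASA*, 78, 1983.

[4] M. Belkin, D. Hsu, and J. Xu. Two models of double descent for weak features. *SIAM J. Math. Data Sci.*, 2, 2020.

[5] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 50, 2022.

[6] M. Loog, T. Viering, and A. Mey. Minimizers of the empirical risk and risk monotonicity. *NeurIPS*, 2019.

[7] M. Loog and T. Viering. A survey of learning curves with bad behavior. arXiv:2211.14061, Section 4.3 and references therein.

[8] C. Yan, F. Mohr, and T. Viering. LCDB 1.1: A database illustrating learning curves are more ill-behaved than previously thought. arXiv:2505.15657.

[9] L. Chen, Y. Min, M. Belkin, and A. Karbasi. Multiple descent: Design your own generalization curve. arXiv:2008.01036.

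[10] T. Cover and J. Van Campenhout. On the possible orderings in the measurement selection problem. *IEEE Trans. Syst. Man Cybern.*, 7, 1977.

[11] M. Sellke and S. Yin. On learning-curve monotonicity for maximum likelihood estimators. arXiv:2512.10220.

[12] Z. Wang and X. Xu. How much is left to learn? Predicting model accuracy beyond the learning curve. arXiv:2612.50236.

[13] N. Cressie, A. Davis, J. L. Folks, and G. Policello. The moment-generating function and negative integer moments. *Amer. Statist.*, 35, 1981.

[14] V. Arnold, S. Gusein-Zade, and A. Varchenko. *Singularities of Differentiable Maps*, Vol. II. Birkhäuser, 1988.

[15] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983, Sections 1.4 and 8.4.

[16] J. M. Almira. Müntz type theorems I. *Surveys in Approximation Theory*, 3, 2007.

[17] I. Hirschman and J. Jenkins. On lacunary Dirichlet series. *Proc. AMS*, 1, 1950.

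[18] J. Mikusiński. Remarks on the moment problem and a theorem of Picone. *Colloq. Math.*, 2, 1951.

## A Proofs for the theoretical results

We first derive an integral formula for the risk, then prove the three restrictions on reversals, and finish with the constructions. Matrix norms are Frobenius norms, and $\mathcal Lg(z)=\int_0^\infty e^{-zt}g(t)\,dt$. The empty concept set has constant risk and trivially admits the representations we need, so we take $m\ge1$.

### A.1 The risk as an integral of $n$th powers

Assume (M), and put $q=2m$. For $0\le\lambda\le1$ and a finite index set $I$, define

$$G_I=\lambda\,\mathrm{Id}+\sum_{i\in I}x_ix_i^\top,\qquad b_I=\sum_{i\in I}x_iy_i,\qquad v_I=\big(\operatorname{adj}(G_I)b_I,\,-\det G_I\big).$$

Let $Q(I)=v_I^\top\,\mathbb E[(x,Y)(x,Y)^\top]\,v_I\ge0$. When $G_I$ is invertible, $Q(I)=\det(G_I)^2L(G_I^{-1}b_I)$.

Write $\mathcal R_n^\lambda=\mathbb EL(G_{[n]}^\dagger b_{[n]})$. For $U\in\mathbb R^{m\times4}$, set

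$$\phi(U)=\mathbb Ee^{-|U^\top x|^2}\in(0,1],\qquad H_n(U)=\pi^{-2m}e^{-\lambda|U|^2}\,\mathbb E\Big[Q([n])\prod_{i\le n}e^{-|U^\top x_i|^2}\Big].$$

**Lemma 1.**

*(i) $P_U(n)=H_n(U)/\phi(U)^n$ is a polynomial in $n\ge0$ of degree at most $q$.*

*(ii) If $G_{[n]}$ is almost surely invertible, then $\mathcal R_n^\lambda=\int H_n\,dU$.*

*(iii) If $\mathcal R_n<\infty$, then $\mathcal R_n^\lambda$ is bounded in $\lambda$ and tends to $\mathcal R_n$ as $\lambda\downarrow0$.*

*Proof.* (i) Up to sign, the entries of $v_I$ are the maximal minors of $[\lambda\,\mathrm{Id}\ \ 0]+\sum_{i\in I}x_i(x_i,y_i)^\top$. By Cauchy–Binet they are bounded by $C_{|I|}\prod_{i\in I}(1+|x_i|\,|(x_i,y_i)|)$. Hence $Q(I)$ is integrable.

Also, $Q(I)$ is a polynomial of degree at most $q$ in $\sum_{i\in I}x_i(x_i,y_i)^\top$. Its mixed differences of order above $q$ vanish, so

$$Q([n])=\sum_{I\subseteq[n],\,|I|\le q}\ \sum_{I'\subseteq I}(-1)^{|I\setminus I'|}Q(I').$$

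Take expectations with the examples drawn independently from the law of density $e^{-|U^\top x|^2}/\phi(U)$. The result is a linear combination of the $\binom nj$ with $j\le q$.

(ii) Apply Tonelli's theorem and $\det(G)^{-2}=\pi^{-2m}\int e^{-\operatorname{tr}U^\top GU}dU$.

(iii) Almost surely $\hat\omega$ lies in the range of $\mathbb Exx^\top$, where $L$ grows quadratically. Thus $\mathbb E|\hat\omega|^2<\infty$. The ridge solutions converge to $\hat\omega$ and have norm at most $|\hat\omega|$, so dominated convergence applies. ∎

Suppose the risk is finite at $n_0<\dots<n_q$, and let $\ell_i$ be the Lagrange polynomials for these nodes. Since $0<\phi\le1$ and $H_n\ge0$,

$$\phi(U)^{n_q}|P_U(z)|\le\sum_i|\ell_i(z)|\,H_{n_i}(U)\qquad(z\in\mathbb C). \tag{1}$$

Integrating (1) and using Fatou's lemma as $\lambda\downarrow0$ shows that $\mathcal R_n<\infty$ for all $n\ge n_q$. This proves the first assertion of Theorem 1(a).

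Taking $z=j$ in (1) gives, uniformly in $\lambda>0$,

$$\int\phi^{n_q}H_j\,dU\le K\qquad(0\le j\le q). \tag{2}$$

Finally, let $\pi_j$ be the Lagrange polynomials for the nodes $0,\dots,q$. Then

$$\mathcal R_n^\lambda=\sum_{j=0}^q\pi_j(n)\int\phi^{\,n-j}H_j\,dU\qquad(n>n_q+q). \tag{3}$$

For a regular concept set, (2) and (3) also hold at $\lambda=0$, on choosing $n_0\ge m$.

We will use one further observation. Let $\mathcal Ig(t)=\int_0^tg$, so that $\mathcal L\mathcal Ig(z)=\mathcal Lg(z)/z$. For polynomials $p_j$ of degree at most $J$,

$$\sum_jp_j(z)\,\mathcal Lg_j(z)=z^J\mathcal Lf(z), \tag{4}$$

where $f$ is a linear combination of the $g_j$ and their iterated integrals.

### A.2 The finite-sample bound

*Proof of Theorem 3.* Use $q=2m$ and the nodes $n_i=N+id$, where $d=\lfloor N/q\rfloor\ge N/(2q)$. For $\operatorname{Re}z>2N$ we have $|z-n_i|\le|z|$, so

$$\sum_i|\ell_i(z)|\le\frac{(2|z|)^q}{d^q\,q!}\le\Big(\frac{4e|z|}{N}\Big)^q.$$

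By (1), $\int\phi^zP_U(z)\,dU$ is holomorphic on this half-plane and bounded by $(4e|z|/N)^q\max_i\mathcal R^\lambda_{n_i}$. Let $\lambda\downarrow0$ and apply Montel's theorem to both concept sets. We obtain a holomorphic function $\Delta(z)$, real on the real axis, that interpolates the gaps. Moreover,

$$\Psi(z)=\frac{\Delta(z)}{2\bar R}\Big(\frac N{4ez}\Big)^q\quad\text{satisfies}\quad|\Psi|\le1 .$$

Each reversal $n\ge n_*$ gives a zero $a\in[n,n+1]$, and each zero serves at most two reversals. The Blaschke factor of $a$ for the half-plane has modulus at $n_*$ equal to

$$\frac{(a-2N)-(n_*-2N)}{(a-2N)+(n_*-2N)}\le\exp\Big(-2\,\frac{n_*-2N}{a-2N}\Big)\le e^{-n_*/n}.$$

Dividing $\Psi$ by any finite product of these factors, for distinct zeros, preserves the bound $1$. Hence $|\Psi(n_*)|\le\exp(-\frac12\sum n_*/n)$, which is the claim. ∎

### A.3 Bounded concepts

Scaling all concepts by one constant does not change predictions, so assume $|x|\le1$. Let $\mu$ be the law of $x$.

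The level sets of $\phi$ can be unbounded, and integrals over them can be singular at levels equal to the mass of a subspace. The next lemma shows that the integrals nevertheless continue analytically from below.

**Lemma 2.** *Fix $\mu$, $p\in(0,1]$ and $K>0$. There are $\delta,C>0$ with the following property. Let $H$ be entire on $\mathbb C^{m\times4}$ and nonnegative at real points, with*

$$|H(U+iV)|\le KH(U)\quad(U,V\text{ real},\ |V|\le1),\qquad\int_{\phi>p/2}H\le K.$$

*Then $\Phi(\tau)=\int_{\phi>\tau}H\,dU$ agrees on $(p-\delta,p)$ with a function that is holomorphic and bounded by $C$ on $|\tau-p|<\delta$. If no subspace has mass $p$, they agree on $(p-\delta,p+\delta)$.*

*Proof.* If $\mu(\{0\})\ge p$, the claim follows from $\phi\ge\mu(\{0\})$. Assume otherwise. Constants below depend only on $\mu,p,K$.

The function $\phi$ is entire and bounded on $|\operatorname{Im}U|\le1$, so its derivatives are bounded on $|\operatorname{Im}U|\le\frac12$. Fix $r<\frac14$ such that $\phi$ varies by less than $p/4$ over real distances up to $2r$.

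Let $H^*(U)$ be the supremum of $|H|$ on the complex ball of radius $r$ about $U$. The mean value inequality gives $H^*(U)\le C\int_{|U'-U|\le2r}H(U')\,dU'$, and hence

$$\int_{\phi>3p/4}H^*\,dU\le C. \tag{5}$$

*Step 1: finitely many subspaces matter.* Call a subspace *critical* if it has mass $p$ and its proper subspaces have smaller mass.

Suppose $S_1,S_2,\dots$ are distinct critical subspaces. Choose a subspace $S_0$ of maximal dimension contained in infinitely many of them, and keep only those. Each $x\notin S_0$ then lies in finitely many $S_i$, so $\mu(S_i\setminus S_0)\to0$. Thus $\mu(S_0)=p$, which forces $S_i=S_0$ for all $i$, a contradiction.

*Step 2: the contribution near a critical subspace $S$.* Write $U=u+v$, with the columns of $u$ in $S$ and those of $v$ in $S^\perp$. Splitting the expectation according to whether $x\in S$ gives

$$\phi(u+v)=\phi_S(u)+\psi_S(u,v).$$

Since $S$ is critical, $\phi_S$ has a unique, nondegenerate real maximum $p$ at $u=0$.

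For a small $\eta>0$, let $B_S=\{v:\psi_S(0,v)<\eta\}$, and let $B_S^+$ be its closed $2$-neighborhood. The inequality $|a+b|^2\ge|a|^2/2-|b|^2$ and Cauchy–Schwarz give

$$|\psi_S(u,v)|\le C_0\sqrt\eta\qquad(v\in B_S^+,\ u\text{ complex},\ |u|\le1), \tag{6}$$

with $C_0$ absolute.

For small $\eta$, the holomorphic Morse lemma therefore applies uniformly in $v\in B_S^+$. Explicitly, expand about the real critical point $u_v$ near zero:

$$\phi(u+v)=p_v-(u-u_v)^\top A_v(u)(u-u_v),\qquad y=A_v(u)^{1/2}(u-u_v).$$

On a small fixed ball, $u\mapsto y$ is $C^1$-close to a fixed linear isomorphism. Its inverse $\kappa_v$ is defined on a fixed complex ball $|y|<\sigma$, matches real points with real points, and has uniformly bounded Jacobian. Its image lies in $|u|<r/2$ and contains a fixed ball $|u|<r'$. We have

$$\phi(\kappa_v(y)+v)=p_v-y\cdot y,\qquad p\le p_v\le p+C_0\sqrt\eta .$$

The lower bound holds because $p_v\ge\phi(v)\ge\mu(S)$.

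Fix $\eta$ and $\delta_0<p/4$ so small that, for all critical subspaces $S$ and $S'\ne S$:

- $C_0\sqrt\eta+\delta_0<\sigma^2$;
- $\phi(u+v)\le p-\delta_0$ for real $u$ with $r'\le|u|\le r$ and $v\in B_S^+$;
- $C_0\sqrt\eta<e^{-1}\mu(S'\setminus S)$.

By (6), the last condition makes the sets $\{|u|\le r,\ v\in B_S^+\}$ disjoint for different $S$.

Let $v\in B_S^+$ and $p-\delta_0<\tau<p$. Then $s^2=p_v-\tau$ is positive. This is where we need $\tau<p$. Changing variables,

$$\int_{|u|<r,\ \phi(u+v)>\tau}H(u+v)\,du=s^{4\dim S}\int_{|y|<1}\tilde H_v(sy)\,dy,$$

where $\tilde H_v(y)=\pm H(\kappa_v(y)+v)\det\kappa_v'(y)$. The right side is an even holomorphic function of $s$. It is thus holomorphic in $\tau$ on $|\tau-p|<\delta_0$, where it is bounded by $C\int_{|u|<r/2}H^*(u+v)\,du$.

Now let $\chi_S=\mathbf 1\{|u|<r\}\beta_S(v)$, for any measurable $0\le\beta_S\le1$ supported in $B_S^+$. Integrating over $v$ and using (5), we find that $\int_{\phi>\tau}\chi_SH$ extends from $(p-\delta_0,p)$ to this disc, with a bound independent of $\beta_S$.

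*Step 3: elsewhere the gradient is bounded below.* We claim that, for some $\delta_1<\delta_0/2$, we have $|\nabla\phi|\ge\delta_1$ on $\Omega=\{|\phi-p|<\delta_1\}$ outside the open sets $\{|u|<r,\ v\in B_S\}$.

Otherwise there are $U_i$ outside those sets with $\phi(U_i)\to p$ and $\nabla\phi(U_i)\to0$. Pass to a subsequence that maximizes the dimension of

$$T=\{x:\sup_i|U_i^\top x|<\infty\}.$$

By maximality, $|U_i^\top x|\to\infty$ off $T$. Along a further subsequence, $U_i^\top x\to A^\top x$ on $T$ for some matrix $A$. Dominated convergence gives

$$p=\int_Te^{-|A^\top x|^2}d\mu,\qquad0=\lim_i\langle\nabla\phi(U_i),A\rangle=-2\int_T|A^\top x|^2e^{-|A^\top x|^2}d\mu .$$

So $T\cap\ker A^\top$ has mass $p$ and contains a critical subspace $S$. For this $S$, we have $u_i\to0$ and $\psi_S(0,v_i)=\phi(v_i)-p\to0$. This contradicts the choice of $U_i$.

*Step 4: derivative bounds.* Fix $k\ge1$. Take a smooth probability density on the unit ball and rescale it to radius $1/k$. Let $\beta_S$ be the indicator of the $1$-neighborhood of $B_S$, convolved with $k$ copies of that density. Then $\beta_S=1$ on $B_S$, its support lies in $B_S^+$, and

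$$|\partial^\alpha\beta_S|\le(Ck)^{|\alpha|}\qquad(|\alpha|\le k).$$

By the choices in Step 2, $\chi=1-\sum_S\chi_S$ is smooth on $\Omega$ and satisfies the same bounds. By Step 3, the vector field $Z=\nabla\phi/(\nabla\phi\cdot\nabla\phi)$ is holomorphic and uniformly bounded on a complex ball of fixed radius $r_1\le r$ about each $U\in\Omega\cap\operatorname{supp}\chi$.

Put $Dg=\operatorname{div}(gZ)$. To evaluate $D^l(\chi H)(U)$ for $l\le k$, we may replace $\chi$ by its Taylor polynomial of degree $k$ at $U$. That polynomial is bounded by $e^{Ck}$ on the ball. Applying Cauchy's estimate $l$ times, and shrinking the radius by $r_1/k$ each time, gives

$$|D^l(\chi H)(U)|\le(Ck)^kH^*(U).$$

For a test function $\zeta$ on $(p-\delta_1,p+\delta_1)$, integration by parts gives

$$\int\zeta^{(l)}(\phi)\,\chi H\,dU=(-1)^l\int\zeta(\phi)\,D^l(\chi H)\,dU .$$

There is no term at infinity, because the fields and their divergences are integrable by (5).

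Hence the derivatives of $\tau\mapsto\int_{\phi>\tau}\chi H$ of orders $k$ and $k+1$ have total mass at most $(Ck)^k$ on this interval. Its $k$th derivative is therefore bounded by $(Ck)^k$, after enlarging $C$. Adding the terms from Step 2, whose derivatives obey Cauchy's estimates, we obtain

$$|\Phi^{(k)}(\tau)|\le(Ck)^k\qquad(p-\delta_1<\tau<p),$$

with $C$ independent of $k$. So the left Taylor series of $\Phi$ at $p$ converges on a fixed disc, is uniformly bounded there, and represents $\Phi$ to the left of $p$. If there is no critical subspace, then $\chi=1$ and the bounds hold on both sides. ∎

*Proof of Theorem 1(a).* By A.1, we may assume both risks are eventually finite.

Call $g$ *right-analytic* if $e^{-ct}g\in L^1(0,\infty)$ for some $c$ and, for every $t_0\ge0$, it agrees almost everywhere on some interval $(t_0,t_0+\delta)$ with a function holomorphic near $t_0$. These functions form a vector space that $\mathcal I$ preserves.

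For $\lambda>0$ we have $|H_j(U+iV)|\le e^{(j+1)|V|^2}H_j(U)$. Together with (2), this shows that Lemma 2 applies to $\Phi_j^\lambda(\tau)=\int_{\phi>\tau}H_j$ uniformly in $\lambda$. Also $0\le\tau^{n_q}\Phi_j^\lambda(\tau)\le K$, and

$$\int\phi^{\,n-j}H_j\,dU=(n-j)\int_0^\infty e^{-nt}\,e^{jt}\,\Phi_j^\lambda(e^{-t})\,dt .$$

Choose a sequence $\lambda\downarrow0$ along which each $\tau^{n_q}\Phi_j^\lambda$ converges weak-* in $L^\infty(0,1)$. By Montel's theorem, the limits $\Phi_j$ satisfy the conclusion of Lemma 2 almost everywhere, for every $p$. Thus $e^{jt}\Phi_j(e^{-t})$ is right-analytic.

By (3), (4) and Lemma 1(iii), we have $\Delta_n=n^J\mathcal Lf(n)$ for large $n$, with $f$ right-analytic. If $f=0$, the gap eventually vanishes. Otherwise, let $t_0$ be the left endpoint of the essential support of $f$. Then $f(t)\sim c(t-t_0)^l$ as $t\downarrow t_0$, for some $c\ne0$ and integer $l\ge0$. Watson's lemma gives

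$$\Delta_n\sim c\,l!\,n^{J-l-1}e^{-nt_0}.$$

Suppose $e^{-t_0}$ were not the mass of a subspace for either concept set. Then $t_0>0$, and $f$ would be analytic across $t_0$ while vanishing to its left. This contradicts the choice of $t_0$. ∎

Replacing $n$ by $n+1$ multiplies each Laplace density by $e^{-t}$. The same argument therefore covers $\mathcal R_{n+1}-\mathcal R_n$.

### A.4 The square-root condition

Let $D_\delta=\{|t-\delta|<\delta\}$. Call $g$ *disc-analytic* if it is real-analytic on $(0,\infty)$, satisfies $e^{-ct}g\in L^1$ for some $c$, and extends to a bounded holomorphic function on some $D_\delta$. These functions also form a vector space that $\mathcal I$ preserves.

**Lemma 3.** *For regular $\mathcal C,\mathcal C'$, there are an integer $J$ and a disc-analytic $f$ with $\Delta_n=n^J\mathcal Lf(n)$ for all large $n$.*

*Proof.* Use (3) with $\lambda=0$, and write $U=\sqrt s\,\theta$ with $|\theta|=1$. By regularity, $\xi_\theta=|\theta^\top x|^2>0$ almost surely. So $\Lambda_\theta(s)=-\log\mathbb Ee^{-s\xi_\theta}$ is a bijection of $(0,\infty)$ with positive derivative.

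Substituting $t=\Lambda_\theta(s)$ gives $\int\phi^{n-j}H_j=\mathcal Lg_j(n)$, where

$$g_j(t)=\frac{e^{jt}}2\int_{|\theta|=1}\frac{s^{2m-1}H_j(\sqrt s\,\theta)}{\Lambda_\theta'(s)}\bigg|_{s=\Lambda_\theta^{-1}(t)}d\theta .$$

The growth condition follows from (2).

Both $\mathbb Ee^{-s\xi_\theta}$ and $H_j(\sqrt s\,\theta)$ are holomorphic on $\operatorname{Re}s>0$, uniformly bounded, and jointly continuous in $(\theta,s)$. By compactness of the sphere, the inverse function theorem applies uniformly in $\theta$ near each $t>0$. Hence $g_j$ is real-analytic.

It remains to examine $t=0$. The means $a_\theta=\mathbb E\xi_\theta$ are bounded above and away from zero, and $\mathbb E\xi_\theta^2\le\mathbb E|x|^4$. So on a fixed half-disc $\{\operatorname{Re}s>0,\ |s|<r\}$,

$$|\Lambda_\theta(s)-a_\theta s|\le C|s|^2,\qquad|\Lambda_\theta'(s)-a_\theta|\le a_\theta/2 .$$

The second inequality makes $\Lambda_\theta$ injective there.

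Take $t\in D_\delta$, so that $|t|^2<2\delta\operatorname{Re}t$. For small $\delta$, the circle $|a_\theta s-t|=\frac12\operatorname{Re}t$ lies in the half-disc. On this circle,

$$|\Lambda_\theta(s)-a_\theta s|\le C'|t|^2<\tfrac12\operatorname{Re}t .$$

By Rouché's theorem, $\Lambda_\theta(s)=t$ has a solution inside it. Thus $\Lambda_\theta^{-1}$ is holomorphic on $D_\delta$, and the integrand is uniformly bounded there. Each $g_j$ is disc-analytic, and (4) completes the proof. ∎

**Lemma 4.** *Let $f$ be disc-analytic. If $F=\mathcal Lf$ has distinct positive zeros $z_j\to\infty$ with $\sum z_j^{-1/2}=\infty$, then $f=0$.*

*Proof.* Rescale $t$, and multiply $f$ by an exponential and a constant. We may then assume that $\|f\|_1\le1$ and that $|f|\le1$ on $D_{1/2}=\{\operatorname{Re}(1/t)>1\}$. The sum still diverges. Put $w_j=\sqrt{z_j}$.

Fix $M\ge1$. For $\operatorname{Re}w>M$, define

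$$G(w)=\int_0^{M/w}e^{-w^2t}f(t)\,dt=\frac1w\int_0^Me^{-uw}f(u/w)\,du .$$

This function is holomorphic, and $|G(w)|\le1/|w|$.

For $|\arg w|\le\pi/6$, let $E(w)=F(w^2)-G(w)$. By Cauchy's theorem, $E(w)$ is the integral of $e^{-w^2t}f(t)$ along the circular arc from $M/w$ to $M/|w|$, and then along the real axis to infinity. On this path $\operatorname{Re}(w^2t)\ge M|w|/2$, so

$$|E(w)|\le2e^{-M|w|/2}. \tag{7}$$

For $T\ge16M$, choose finitely many $w_j\ge2T$ whose reciprocals have sum $\sigma\in[M/32,M/16]$. Over these zeros, form

$$B(w)=\prod_j\frac{w_j-w}{w_j+w-4M}.$$

Then $|B|=1$ on $\operatorname{Re}w=2M$, and $0<B(3M)\le e^{-2M\sigma}\le e^{-M^2/16}$.

Apply the residue theorem to $G(w)/[B(w)(w-3M)]$ on $\operatorname{Re}w>2M$. The function is $O(|w|^{-2})$, and on the boundary it is at most $1/(M^2+(\operatorname{Im}w)^2)$. Therefore

$$\Big|\frac{G(3M)}{B(3M)}+\sum_j\operatorname*{Res}_{w=w_j}\frac{G(w)}{B(w)(w-3M)}\Big|\le\frac1{2M}. \tag{8}$$

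The poles are simple and $G(w_j)=-E(w_j)$. So the sum in (8) equals the integral of $-E(w)/[2\pi iB(w)(w-3M)]$ over the boundary of $\{|w|\ge T,\ |\arg w|\le\pi/6\}$. On that boundary, $|w_j-w|\ge w_j/2$ and $|w-2M|\le|w|$, which gives

$$\frac1{|B(w)|}=\prod_j\Big|1+\frac{2(w-2M)}{w_j-w}\Big|\le e^{4\sigma|w|}\le e^{M|w|/4}.$$

By (7), the sum of residues tends to zero as $T\to\infty$. Hence $|G(3M)|\le e^{-M^2/16}$, and $|F(9M^2)|\le3e^{-M^2/16}$.

Since $M$ was arbitrary, $F(z)=O(e^{-cz})$ on the positive axis, with $c=1/144$. It follows that $\int_0^ce^{nt}f(c-t)\,dt$ is bounded in $n$. The bounded moments theorem [18] says that an integrable $g$ with $\sup_n|\int_0^ce^{nt}g(t)\,dt|<\infty$ vanishes almost everywhere. Thus $f=0$ on $(0,c)$, and by analyticity everywhere. ∎

*Proof of Theorem 2(a).* Take $f$ from Lemma 3. If $f=0$, there are finitely many reversals. Otherwise each large reversal $n$ gives a zero of $\mathcal Lf$ in $[n,n+1]$, and each zero serves at most two reversals. Apply Lemma 4. ∎

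### A.5 Realizing every permitted pattern

Both constructions use the same task. Let $X_1,X_2,Z_1,Z_2,\dots$ be independent copies of a variable $Z$ that is almost surely nonzero, and let $\eta$ be an independent uniform sign. Given $h$ with $\mathbb Eh(Z)=0$, put

$$X_3=\eta\sqrt{h_+(X_1)+h_-(X_2)},\qquad Y=\beta_1X_1+\beta_2X_2+X_3 .$$

We compare $\{X_1\}$ with $\{X_2\}$. Write $\varphi(s)=\mathbb Ee^{-sZ^2}$ and $\hat h(s)=\mathbb E[h(Z)Z^2e^{-sZ^2}]$, and define

$$T_n(h)=n\,\mathbb E[Z^2]\ \mathbb E\frac{h(Z_1)Z_1^2}{(Z_1^2+\dots+Z_n^2)^2}=n\,\mathbb E[Z^2]\int_0^\infty s\,\hat h(s)\,\varphi(s)^{n-1}ds .$$

The probe is linear in the labels, and the signs remove all cross terms. So $X_3$ adds $\mathbb EX_3^2+T_n(v_i)$ to the risk of $\{X_i\}$, where $v_i(z)=\mathbb E[X_3^2\mid X_i=z]$. Since $v_1-v_2=h$,

$$\Delta_n=\Delta_n^0+T_n(h), \tag{9}$$

where $\Delta_n^0$ is the gap for $h=0$.

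*Proof of Theorem 1(b).* Let $Z$ be uniform on $[\frac12,1]$. For bounded $h$ we have $T_n(h)=O(1/n)$. We claim that the sequences $T(h)$, for bounded centered $h$, are dense in $c_0$.

Suppose $a\in\ell^1$ annihilates all of them. Then

$$r\int_0^\infty se^{-sr}\sum_nna_n\varphi(s)^{n-1}ds$$

converges absolutely and equals a constant $c$ for $r\in[\frac14,1]$. By uniqueness of Laplace transforms, $\sum_nna_n\varphi(s)^{n-1}=c/s$. The left side is $a_1+O(e^{-s/4})$ as $s\to\infty$, so $c=0$. The power series then vanishes on $(0,1)$, and $a=0$. Density follows from Hahn–Banach.

Assume first that $A$ is cofinite. Let $d_n$ be the risk of regressing $X_1$ on $X_2$. By bounded convergence, $d_n\to d>0$. Taking $\beta_1=d^{-1/2}$ and $\beta_2=0$ gives $\Delta_n^0=-d_n/d$.

Let $\sigma_n=-1$ on $A$ and $\sigma_n=1$ elsewhere. The sequence $\sigma_n+d_n/d$ lies in $c_0$, so some $T(h)$ approximates it within $\frac12$. By (9), $\Delta_n$ has sign $\sigma_n$ for every $n$.

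If $A$ is finite, apply this to its complement and exchange the two concepts. ∎

*Proof of Theorem 2(b).* Let $Z$ be standard Gaussian and $\beta_1=\beta_2=1$. Then $\varphi(s)=(1+2s)^{-1/2}$, and $\Delta_n^0=0$ by symmetry. We construct a function $F$ with the required signs and then solve $T_n(h)=nF(n)$.

*The function $F$.* On $\mathbb C\setminus(-\infty,0]$, define

$$F_\tau(z)=\pm e^{-\tau z^{1/4}}\prod_{n\in\partial A}\frac{\sqrt{n+1/2}-\sqrt z}{\sqrt{n+1/2}+\sqrt z}\qquad(\tau>0).$$

By hypothesis the product converges locally uniformly, up to both sides of the cut, and has modulus at most one. On the positive axis it changes sign exactly at the points $n+\frac12$ with $n\in\partial A$. Choose the overall sign so that $F_\tau(n)<0$ precisely for $n\in A$.

Put

$$\alpha=\frac{\sum_{j\ge1}(2j+1)F_\tau(2j+1)}{\sum_{j\ge1}F_\tau(2j+1)}.$$

As $\tau\to\infty$, the terms with $j=1$ dominate, so $\alpha\to3$. Fix $\tau$ with $\alpha<4$, and set $F(z)=(z-\alpha)F_\tau(z)$. Then $F$ has the required signs for $n\ge4$, and

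$$\sum_{j\ge1}F(2j+1)=0. \tag{10}$$

Throughout the cut plane, $|F(z)|\le C(1+|z|)e^{-\tau|z|^{1/4}/\sqrt2}$. Cauchy's formula around the cut gives

$$F(z)=\int_0^\infty\frac{g(u)}{z+u}\,du,\qquad g(u)=-\frac1\pi\operatorname{Im}F(-u+i0).$$

All moments of $|g|$ are finite, and $\int g=\lim_{z\to\infty}zF(z)=0$.

*The function $h$.* Define

$$k(r)=\int_0^\infty g(u)\,\mathbb P(\chi^2_{u+3}\le r)\,du=-\int_0^\infty g(u)\,\mathbb P(\chi^2_{u+3}>r)\,du .$$

The first expression is $O(r^{3/2})$ at zero. By Markov's inequality, the second decays faster than any power at infinity.

Let $h(z)=k(z^2)/[z^2p_1(z^2)]$, where $p_1$ is the $\chi_1^2$ density. Then $\mathbb E[(1+Z^2)|h(Z)|]<\infty$, and

$$s\,\hat h(s)=s\int_0^\infty e^{-sr}k(r)\,dr=\int_0^\infty g(u)(1+2s)^{-(u+3)/2}du .$$

Consequently, for every $n\ge1$,

$$\int_0^\infty s\,\hat h(s)(1+2s)^{-(n-1)/2}ds=\int_0^\infty\frac{g(u)}{n+u}\,du=F(n). \tag{11}$$

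To check that $h$ is centered, use $1=2s\sum_{j\ge1}(1+2s)^{-j}$ and $\int|\hat h|\le\mathbb E|h(Z)|$. By (10) and (11),

$$\mathbb Eh(Z)=\int_0^\infty\hat h(s)\,ds=2\sum_{j\ge1}F(2j+1)=0 .$$

*The task.* Rescale $F$ and $h$ by a positive constant so that $\mathbb E|h(Z)|=1$. Then $X$ is centered with identity covariance, and (M) holds for both concepts. Both risks are finite for $n\ge4$, because

$$\frac{Z_1^2}{(Z_1^2+\dots+Z_n^2)^2}\le\frac1{4(Z_2^2+\dots+Z_n^2)}$$

and the right side is integrable and independent of $Z_1$. Both concept sets are thus regular. Equations (9) and (11) give $\Delta_n=nF(n)$ for all $n\ge4$. ∎

## B Limitations

**Degenerate unbounded concepts.** Theorem 2(a) excludes unbounded concept vectors that give positive mass to a proper subspace. For these we prove only $\sum_{n\in\partial W}1/n<\infty$, and we do not know the exact condition.

**Nested sets.** The restrictions on reversals apply to nested sets and to comparisons with the raw input. The matching constructions compare two rival concepts. We do not claim that every pattern occurs for nested sets.

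**Size and timing of the gaps.** Theorem 1 does not locate the last reversal, which can be arbitrarily late. The gaps in Theorem 2(b) decay faster than any power of $n$. The input in that construction has identity covariance but is not rotation invariant, and its third coordinate may be heavy-tailed.

**Loss and probe.** All results concern the expected squared loss of the least-squares probe. They do not cover classification error or nonlinear probes.
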